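\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{propi}[teo]{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\B}{\boldsymbol}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Su}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}

\title{\bf How Often Can Independent Classification Aggregation Respect Experts?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group sorts $m$ objects into $p$ categories, all of which must be used, and each of $k$ experts decides the category of one object.
For $k\geq 2$ and $m<p+k$, no independent aggregator can do this at every profile of individual classifications.
We show that, for $2\leq k\leq p\leq m<p+k$, the largest share of profiles at which it can be done is $(\Theta(k/p))^{k-\max\{1,m-p\}}$, whatever the size of the group.
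When $k$ and $m-p$ are fixed and $p$ grows, we also find the exact leading constant and aggregators that attain it.
With two experts, the share is asymptotic to $1/p$ if $m=p$ and to $3/p$ if $m=p+1$.
\end{abstract}

\section{Introduction}
Groups often have to sort $m$ objects into $p$ categories so that every category is used, with few objects to spare.
Think of a hospital board that distributes residents among wards, when there are barely more residents than wards.
Some board members supervise a resident, and it is natural to let each of them decide where that resident goes.
It is also natural to place every other resident using only the opinions about that person.
How often must such a procedure leave a ward unstaffed?

In the model of \citet{maniquet}, the second requirement is called Independence.
They prove that, with at least three categories, Independence and Unanimity lead to a dictatorship, and \citet{cailloux} extend this result by weakening Unanimity.
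The first requirement is the Expertise axiom of \citet{fioravanti}, a counterpart of the liberal principle of \citet{sen}.
Fioravanti shows that two experts are incompatible with Independence if $m\leq p+1$.
He also observes that one spare object per expert restores compatibility, since $p$ objects can then be given fixed categories.
\citet{filmus} describes all the independent aggregators for $(m,p)\neq(2,2)$: either they follow one individual, up to a permutation of the categories, or they fix an object in each category.
Hence $k\geq 2$ experts are compatible with Independence exactly when $m\geq p+k$.

These impossibilities only say that every procedure fails somewhere.
Some of the conflicts found by \citet{fioravanti} do disappear once a vanishing share of the profiles is excluded (see Remark~\ref{rare}).
\citet{filmus} also proves a quantitative theorem, but it concerns fixed $m$ and $p$ and procedures that succeed with probability close to one.\footnote{The likelihood of Sen's paradox for preferences is studied numerically by \citet{dougherty}.
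For classifications, \citet{craven} considers domain restrictions that permit majority-based aggregation, and \citet{fks} let an object belong to several categories.}

Here we ask how far the conflict between Expertise and Independence can be strengthened.
That is, we look for the largest set of profiles, of any shape, on which the two axioms are compatible.
For $2\leq k\leq p\leq m<p+k$, its share of all the profiles is $(\Theta(k/p))^{k-\max\{1,m-p\}}$.
For fixed $k$ and $m-p$, we determine this share up to a factor that tends to one as $p$ grows.
In particular, in this limit every independent procedure with experts fails at \emph{almost all} profiles.
To our knowledge, no bound tending to zero has been published, even for two experts.

The result tells the board what a spare object is worth when categories are many and experts are few.
The first spare object improves the best chance of success only by a constant factor.
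Each further one improves it by a factor of order $p$, until there is one per expert.
Moreover, fixing the categories of the remaining objects is not optimal before that point.
With two experts and one spare object it succeeds with probability about $2/p$, while the optimum is about $3/p$.

Section~\ref{basic} sets up the model.
Section~\ref{results} contains the theorems and their proofs, and Section~\ref{remarks} summarises them and lists what remains open.

\section{Basic Notions and Axioms}\label{basic}
There is a set $N=\{1,\ldots,n\}$ of individuals, a set $P$ of $p\geq 2$ categories, and a set $X$ of $m=p+s$ objects, where $s\geq 0$.
A \emph{classification} is a surjection $c:X\to P$, and $\C$ is the set of classifications.
A \emph{profile} is an element $\B{c}=(c_1,\ldots,c_n)$ of $\C^N$, and $\B{c}(z)=(c_1(z),\ldots,c_n(z))$ is its \emph{opinion vector} on the object $z$.
A \emph{classification aggregation function} (CAF) on a domain $\D\subseteq\C^N$ is a mapping $\alpha:\D\to\C$.

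\begin{defi}[Independence]
A CAF $\alpha$ on $\D$ is \emph{independent} if $\B{c}(z)=\B{c}'(z)$ implies $\alpha(\B{c})(z)=\alpha(\B{c}')(z)$, for all $\B{c},\B{c}'\in\D$ and $z\in X$.
\end{defi}

\begin{defi}[$k$-Expertise]
A CAF $\alpha$ on $\D$ is \emph{$k$-expert} if there are $k$ distinct individuals, which we label $1,\ldots,k$, and $k$ distinct objects $x_1,\ldots,x_k$, such that $\alpha(\B{c})(x_i)=c_i(x_i)$ for all $\B{c}\in\D$ and $i\leq k$.
\end{defi}

For $k=2$ and $\D=\C^N$, this is the Expertise axiom of \citet{fioravanti}.

\begin{defi}[Compatibility]
For $2\leq k\leq\min\{n,m\}$, the \emph{compatibility} $\rho(m,p,k)$ is the maximum of $|\D|/|\C^N|$ over the domains $\D$ that admit an independent and $k$-expert CAF.
\end{defi}

It is convenient to restate this in terms of probabilities.
A \emph{rule} is a family of functions $f_z:P^N\to P$, one for each $z\in X$, with $f_{x_i}(v)=v_i$ for $i\leq k$.
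We call $f_z(\B{c}(z))$ the \emph{social category} of $z$ at $\B{c}$, and say that the rule \emph{succeeds} at $\B{c}$ if every category is the social category of some object.
An independent and $k$-expert CAF on $\D$ extends to a rule that succeeds throughout $\D$.
Conversely, a rule defines such a CAF on the profiles at which it succeeds.
So $\rho(m,p,k)$ is the highest probability that a rule succeeds at a uniformly random profile.

Fixing the classifications of the non-experts at their most favourable values does not lower this probability, and a rule can always ignore them.
Therefore $\rho$ does not depend on $n$, and from now on $n=k$.
If $s\geq k$ then $\rho=1$, by fixing an object in each category \citep[Remark~3]{fioravanti}.
We thus assume that $s<k$, and write
\[
d=k-s,\qquad W=X\setminus\{x_1,\ldots,x_k\},\qquad a_i=c_i(x_i).
\]
Note that $|W|=p-d$, and that $a_1,\ldots,a_k$ are independent and uniform on $P$.

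A classification $c$ \emph{repeats} $t$ if $|c^{-1}(t)|\geq 2$.
It repeats at most $s$ categories, and these contain at most $2s$ objects in total.
For fixed $s$, a uniform $c\in\C$, objects $x\neq z$ and categories $t,t'$, we have
\begin{equation}\label{small}
\Pr[c(x)=t\mid c(z)=t']+\Pr[c\text{ repeats }t\mid c(z)=t']=O(1/p).
\end{equation}
Indeed, if $t\neq t'$, symmetry among the categories bounds the two terms by $1/(p-1)$ and $s/(p-1)$.
If $t=t'$, both events put $z$ in a repeated category, which by symmetry has conditional probability at most $2s/m$.

Finally, a \emph{cell} $\Omega$ is a non-empty set consisting of all the profiles with prescribed values of $|c_i^{-1}(t)|$, for all $i$ and $t$.
Its \emph{load} is $L=\max_t\sum_i|c_i^{-1}(t)|$, so that $k\leq L\leq k(s+1)$.
We write $\Pr_\Omega$ and $\E_\Omega$ for the uniform distribution on $\Omega$.
Given any $(g_1,\ldots,g_k)\in\Omega$, this distribution is obtained by setting $c_i=g_i\circ\sigma_i$, where $\sigma_1,\ldots,\sigma_k$ are independent uniform permutations of $X$.

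\section{Results}\label{results}
Our main result gives the compatibility for a fixed number of experts and many categories.
We write $\sim$ when the ratio of the two sides tends to one.

\begin{teo}\label{sharp}
Fix $k\geq 2$ and $0\leq s<k$, and let $d=k-s$.
As $p\to\infty$,
\[
\rho(p+s,p,k)\sim
\begin{cases}
(k-1)!\;p^{-(k-1)} & \text{if } s=0,\\
A(k,s)\;p^{-d} & \text{if } s\geq 1,
\end{cases}
\]
where
\[
A(k,s)=\sum_{u=0}^{d}\binom{d}{u}\frac{(k-u)!}{s!}.
\]
In particular, $\rho(p,p,2)\sim 1/p$ and $\rho(p+1,p,2)\sim 3/p$.
\end{teo}

The second theorem is less precise, but it allows the number of experts to grow with the number of categories.

\begin{teo}\label{uniform}
There is an absolute constant $C$ such that, for all $2\leq k\leq p$ and $0\leq s<k$,
\[
\left(\frac{k}{e^2p}\right)^{\ell}\leq\rho(p+s,p,k)\leq\left(\frac{Ck}{p}\right)^{\ell},
\qquad\text{where }\ell=k-\max\{1,s\}.
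\]
\end{teo}

Both theorems follow from the next five propositions.
The first one constructs the rules.

\begin{propi}\label{lower}
The lower bounds in Theorems~\ref{sharp} and~\ref{uniform} hold.
\end{propi}
\begin{proof}
If $s=0$, let every object of $W$ follow individual $1$.
This rule succeeds exactly when $\{a_2,\ldots,a_k\}=\{c_1(x_2),\ldots,c_1(x_k)\}$, which has probability $(k-1)!/p^{k-1}$.
Moreover, $(k-1)!\geq((k-1)/e)^{k-1}\geq(k/e^2)^{k-1}$.

Now let $s\geq 1$.
Choose a set of $d$ categories $T=\{t_1,\ldots,t_d\}$ and a bijection $\pi:W\to P\setminus T$.
The \emph{fixed rule} always sends $z\in W$ to $\pi(z)$.
It succeeds if each category of $T$ appears exactly once among $a_1,\ldots,a_k$.
This has probability
\[
\frac{k!}{s!}\,p^{-d}\left(1-\frac dp\right)^{k-d}\geq\left(\frac{k}{e^2p}\right)^{d},
\]
because $k!/s!\geq(k!)^{d/k}\geq(k/e)^d$ and $(1-d/p)^{k-d}\geq(1-d/p)^{p-d}\geq e^{-d}$.

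For Theorem~\ref{sharp} we use the \emph{substitute rule}.
It sends $z\in W$ to $t_i$ if $i\leq d$ is the first index with $c_i(z)=t_i$, and to $\pi(z)$ if there is no such index.
For $J\subseteq\{1,\ldots,d\}$ and an injection $\psi:\{1,\ldots,d\}\setminus J\to N\setminus J$, consider the event that
\begin{itemize}
\item[(a)] $a_i=t_i$ for $i\in J$, and the other $a_i$ are distinct and outside $T$;
\item[(b)] $c_i^{-1}(t_i)=\{x_i\}$ for $i\in J$;
\item[(c)] $c_i^{-1}(t_i)=\{\pi^{-1}(a_{\psi(i)})\}$ for $i\in\{1,\ldots,d\}\setminus J$.
\end{itemize}
On this event the rule succeeds.
For $i\in J$, the category $t_i$ receives $x_i$.
Every other $t_i$ receives the object $\pi^{-1}(a_{\psi(i)})$, whose usual category receives $x_{\psi(i)}$.
No other object of $W$ leaves its usual category.

Condition (a) has probability $(1+o(1))p^{-|J|}$.
Given $a_1,\ldots,a_k$, the classifications are still independent.
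By \eqref{small} and symmetry among the objects, each requirement in (b) then has probability $1-o(1)$, and each one in (c) has probability $(1+o(1))/p$.
So each event has probability $(1+o(1))p^{-d}$.
The events are disjoint, and there are $\binom du(k-u)!/s!$ of them with $|J|=u$.
\end{proof}

\begin{rem}\em
The table shows the gain from substitution for $k=2$, $p=3$ and $m=4$.
Here $T=\{t_1\}$, $W=\{z_2,z_3\}$ and $\pi(z_i)=t_i$.
\begin{center}
\begin{tabular}{c|cc|cc}
$\B{c}$ & $1$ & $2$ & Fixed rule & Substitute rule\\ \hline
$t_1$ & $z_2$ & $x_1$ & $\emptyset$ & $z_2$\\
$t_2$ & $z_3$ & $x_2$ & $x_2,z_2$ & $x_2$\\
$t_3$ & $x_1,x_2$ & $z_2,z_3$ & $x_1,z_3$ & $x_1,z_3$
\end{tabular}
\end{center}
For large $p$, the fixed rule has two chances of size about $1/p$, namely $a_1=t_1$ and $a_2=t_1$.
The substitute rule keeps the first one.
When $a_1\neq t_1$, it typically moves the vacancy to a random category, which either expert may fill.
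This makes three chances.
\end{rem}

We now turn to the upper bounds.
We first show that a rule whose chance of success is not exponentially small must resemble a constant rule or a dictatorship.
This requires a concentration inequality that does not deteriorate with $k$.
Let $\phi(u)=u\log u$, $\Ent h=\E\phi(h)-\phi(\E h)$ and $\Psi(u,v)=(u-v)(\log u-\log v)$.
We use the modified logarithmic Sobolev inequality for random transpositions \citep{gao,bobkov}.
It states that there is an absolute constant $K$ such that, for a uniform permutation $\sigma$ of $m\geq 2$ elements and every positive function $h$,
\begin{equation}\label{mlsi}
\Ent h\leq\frac Km\sum_{\tau}\E\,\Psi\bigl(h(\sigma),h(\sigma\tau)\bigr),
\end{equation}
where $\tau$ runs over the transpositions.\footnote{The passage from one permutation to several in the next proof is modelled on the tensorisation for synchronous updates of \citet{bristiel}.
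Its last step is the standard Herbst argument.}

\begin{propi}\label{conc}
There is an absolute constant $\gamma>0$ with the following property.
Let $G$ be a real function on a cell $\Omega$ that changes by at most $2$ when only the opinion vectors on two objects change.
Then $\Pr_\Omega[G\geq\E_\Omega G+\delta m]\leq e^{-\gamma\delta^2m}$ for $0\leq\delta\leq 1$.
\end{propi}
\begin{proof}
Regard $G$ as a function of $\sigma_1,\ldots,\sigma_k$.
For $0<\lambda\leq 1$, let $h=e^{\lambda G}$ and $h_i=\E[h\mid\sigma_1,\ldots,\sigma_i]$.
Let $R_i^\tau$ be the operator that replaces the argument $\sigma_i$ by $\sigma_i\tau$.
The function
\[
\Delta(u,v)=\frac{\phi(u)+\phi(v)}2-\phi\left(\frac{u+v}2\right)
\]
is jointly convex and is at least $(u-v)^2/(8\max\{u,v\})$.
On the other hand, $\Psi(u,v)\leq(u-v)^2/\min\{u,v\}$.
The ratio of $h_i$ to $R_i^\tau h_i$ lies in $[e^{-2},e^2]$, so applying \eqref{mlsi} to $h_i$ as a function of $\sigma_i$ gives
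\[
\Ent h=\sum_{i=1}^k\bigl(\E\phi(h_i)-\E\phi(h_{i-1})\bigr)
\leq\frac{8e^2K}{m}\sum_\tau\sum_{i=1}^k\E\,\Delta(h_i,R_i^\tau h_i).
\]
Fix $\tau$, and define $\bar h_k=h$ and $\bar h_{i-1}=(\bar h_i+R_i^\tau\bar h_i)/2$.
The pair $(h_i,R_i^\tau h_i)$ is the conditional expectation of $(\bar h_i,R_i^\tau\bar h_i)$ given $\sigma_1,\ldots,\sigma_i$.
By convexity,
\[
\E\,\Delta(h_i,R_i^\tau h_i)\leq\E\,\Delta(\bar h_i,R_i^\tau\bar h_i)=\E\phi(\bar h_i)-\E\phi(\bar h_{i-1}).
\]
Now $\bar h_0$ is the average of $h$ over an orbit of $R_1^\tau,\ldots,R_k^\tau$, on which $G$ varies by at most $2$.
Hence the sum over $i$ is at most
\[
\E\phi(h)-\E\phi(\bar h_0)=\E\left[h\log\frac{h}{\bar h_0}\right]\leq\E\frac{(h-\bar h_0)^2}{\bar h_0}\leq(e^{2\lambda}-1)^2\,\E h\leq 41\lambda^2\,\E h.
\]
Summing over $\tau$, we get $\Ent h\leq K'm\lambda^2\,\E h$ for an absolute constant $K'\geq 1$.
This says that $\lambda^{-1}\log\E e^{\lambda G}$ has derivative at most $K'm$ on $(0,1]$.
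Its limit at $0$ is $\E G$, so $\E e^{\lambda(G-\E G)}\leq e^{K'm\lambda^2}$.
Markov's inequality with $\lambda=\delta/(2K')$ gives the claim, with $\gamma=1/(4K')$.
\end{proof}

A \emph{constant template} is an injection $\pi:W\to P$, and it prescribes the category $\pi(z)$ for $z\in W$.
A \emph{dictatorial template} consists of an individual $j$ and a permutation $\pi$ of $P$, and it prescribes $\pi(c_j(z))$.
Given a rule and a template, an object of $W$ is \emph{regular} at a profile if its social category is the prescribed one, and \emph{irregular} otherwise.
This depends only on the opinion vector on that object.\footnote{The templates correspond to the two cases in the characterisation of \citet{filmus}.
The proof of Proposition~\ref{template} is related to the stability theorems for independent sets in powers of complete graphs \citep{alon,ghandehari}.
Filmus also draws on the first of these papers when $m=p$.}

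\begin{propi}\label{template}
For every $\eta>0$ there is an $\varepsilon>0$ with the following property.
Let $2\leq k\leq\varepsilon p$ and $s<k$, and suppose that a rule succeeds with probability at least $e^{-\varepsilon p}$ in a cell $\Omega$.
Then, for some template, the expected number of irregular objects in $\Omega$ is at most $\eta p$.
\end{propi}
\begin{proof}
Consider any sequence of rules and cells with $k/p\to 0$ and success probability $e^{-o(p)}$.
It is enough to find templates with $o(p)$ irregular objects in expectation.

Let $Z_t$ be the number of objects with social category $t$, and let $G$ be the number of categories with $Z_t=0$.
Proposition~\ref{conc}, applied to $-G$, gives $\E_\Omega G=o(p)$.
Since $\sum_t|Z_t-1|=2G+s$, there are $p-o(p)$ categories, which we call \emph{good}, for which $\E_\Omega|Z_t-1|=o(1)$ uniformly.
All the estimates below are uniform over the good categories.

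For $\omega=(\omega_0,\ldots,\omega_k)\in X^{k+1}$, let $F(\omega)=f_{\omega_0}(g_1(\omega_1),\ldots,g_k(\omega_k))$.
The social category of $z$ is the value of $F$ at the point $(z,\sigma_1(z),\ldots,\sigma_k(z))$.
Say that two points are \emph{apart} if they differ in every coordinate.
The points of one, two or three random distinct objects are distributed as independent uniform points conditioned on being pairwise apart.

Fix a good $t$ and let $Q=F^{-1}(t)$.
The density of $Q$ is $\lambda/m$, where $\lambda=\E_\Omega Z_t=1+o(1)$.
We have
\[
\E_\Omega[Z_t(Z_t-1)(Z_t-2)]\leq\frac{\lambda^3}{1-3(k+1)/m}=O(1),
\]
so $\E_\Omega Z_t^3=O(1)$.
By H\"older's inequality,
\[
\E_\Omega[Z_t(Z_t-1)]\leq(\E_\Omega Z_t^3)^{2/3}\,{\Pr}_\Omega[Z_t\geq 2]^{1/3}=o(1).
\]
The left-hand side is at least $(1-1/m)\lambda^2$ times the probability that two independent uniform points of $Q$ are apart.
So two such points agree in some coordinate with probability $1-o(1)$.
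If $\mu_i$ is the distribution of coordinate $i$ on $Q$, the union bound gives $\sum_{i,w}\mu_i(w)^2\geq 1-o(1)$.

Let $\beta=\max_{i,w}\mu_i(w)$ and $Y(\omega)=\sum_{i=0}^k(\mu_i(\omega_i)-1/m)$.
The mean of $Y$ on $Q$ is
\[
S=\sum_{i,w}\mu_i(w)^2-\frac{k+1}{m}\geq 1-o(1).
\]
For a uniform $\omega\in X^{k+1}$, the summands of $Y$ are independent, centred and at most $\beta$ in absolute value, and their variances add up to $S/m$.
Using Jensen's inequality on $Q$ and expanding the fourth power, we obtain
\[
\frac{\lambda}{m}S^4\leq\E Y^4\leq\frac{\beta^2S}{m}+\frac{3S^2}{m^2}.
\]
Thus $\beta^2\geq S(\lambda S^2-3/m)\geq 1-o(1)$.

Consequently, each good $t$ has a pair $(i_t,w_t)$ with
\[
\Pr[F(\omega)=t\text{ and }\omega_{i_t}=w_t]\geq(1-o(1))/m.
\]
These pairs are eventually distinct, because $\Pr[\omega_i=w]=1/m$.
Let $B_i=\{w_t\mid i_t=i\}$ and $b_i=|B_i|/m$, so that $\sum_ib_i\leq 1$, and let $b_j$ be the largest $b_i$.
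Summing the last display over $t$ shows that, with probability $1-o(1)$, some $\omega_i$ lies in $B_i$.
By Bernoulli's inequality,
\[
o(1)=\prod_i(1-b_i)\geq\prod_i(1-b_j)^{b_i/b_j}\geq(1-b_j)^{1/b_j},
\]
which forces $b_j\to 1$.
So the injection $\chi:B_j\to P$ given by $\chi(w_t)=t$ satisfies $F(\omega)=\chi(\omega_j)$ with probability $1-o(1)$.

If $j=0$, extend $\chi$ from $B_0\cap W$ to an injection $\pi:W\to P$.
If $j\geq 1$, remove from $B_j$ the at most $2s$ elements that $g_j$ places in repeated categories.
On the remaining ones, $\chi=\pi\circ g_j$ for some permutation $\pi$ of $P$.
In both cases we have the required template.
\end{proof}

Resembling a template does not yet bound the probability of success: the substitute rule shows that a few irregular objects can raise it.
To control their effect we use the switching method \citep[see, for example,][]{mckay}.
A \emph{switching} modifies a profile by letting some individuals exchange their opinions on pairs of objects, so it stays within the cell.
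Suppose that each profile of a set $\Su$ has at least $a$ switchings, and that each profile $\B{c}'$ is the result of at most $b(\B{c}')$ switchings from $\Su$.
Then $\Pr[\Su]\leq\E[b]/a$ by double counting, both overall and within each cell.

In the next two propositions, a rule and a template are given, $k\leq p/100$ and $\eta\leq 1/4$.
We let $\Su_\eta$ be the set of profiles at which the rule succeeds and at most $\eta p$ objects are irregular.
An object of $W$ is \emph{available} at such a profile if it is regular and no other object has its social category.
There are at least $|W|-\eta p-2s\geq(1-\eta)p-2k$ available objects.
By the \emph{limit setting} we mean that $k$ and $s$ are fixed, $p\to\infty$, $\eta\to 0$, and the expected number of irregular objects at a uniform profile is $o(p)$.

\begin{propi}\label{dict}
Suppose that the template is dictatorial.
\begin{itemize}
\item[(i)] In every cell, $\Pr_\Omega[\Su_\eta]\leq(10k/p)^{k-1}$.
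\item[(ii)] In the limit setting, if $s\leq 1$, then
\[
\Pr[\Su_\eta]\leq\bigl(1+2s(k-1)+o(1)\bigr)(k-1)!\;p^{-(k-1)}.
\]
\end{itemize}
\end{propi}
\begin{proof}
(i) Let $(j,\pi)$ be the template and let $\B{c}\in\Su_\eta$.
Choose distinct available objects $z_i$, one for each $i\neq j$, and exchange $c_j(x_i)$ with $c_j(z_i)$ for all $i\neq j$.
There are at least $((1-\eta)p-3k)^{k-1}\geq(p/2)^{k-1}$ such switchings.
Only the objects $z_i$ can change their social category, since $x_i$ is decided by $i$.

The resulting profile $\B{c}'$ and the objects $z_i$ determine $\B{c}$.
At $\B{c}'$, the other objects fill every category except the $k-1$ categories $\pi(c'_j(x_i))$, $i\neq j$.
So each $z_i$ either shares its social category or is alone in one of those $k-1$ categories.
At most $k-1$ categories are empty, hence at most $2(s+k-1)$ objects share their social category.
This leaves at most $5k$ candidates for each $z_i$, and $b(\B{c}')\leq(5k)^{k-1}$.

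(ii) At a given profile, say that an object $z$ is of the \emph{first kind} if $\pi(c_j(z))=a_i$ for some $i\neq j$, and of the \emph{second kind} if $c_j$ repeats $c_j(z)$.
Call the profile \emph{typical} if the $a_i$ with $i\neq j$ are distinct, no object is of both kinds, and every object of either kind is a regular object of $W$.

The $a_i$ with $i\neq j$ are uniform and independent of each other and of $c_j$.
So, with probability $1-O(1/p)$, they are distinct, no object is of both kinds, and none of $x_1,\ldots,x_k$ is of either kind.
By \eqref{small}, given the opinion vector on $z\in W$, the probability that $z$ is of either kind is $O(1/p)$.
The expected number of irregular objects of either kind is therefore $o(1)$.
Hence a share $1-o(1)$ of the profiles is typical.

A typical $\B{c}'$ has $k-1+s$ disjoint pairs of objects with a common social category.
Each $x_i$ with $i\neq j$ is paired with an object of the first kind, and if $s=1$ the two objects of the second kind form one more pair.
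At a successful profile there are at most $s$ such disjoint pairs.
So, in a switching that results in $\B{c}'$, the $k-1$ objects $z_i\in W$ lie in $k-1$ different pairs.
There are $1+2s(k-1)$ ways to choose this set of objects, and $(k-1)!$ ways to order it.
At the atypical profiles $b=O(1)$ by (i), so they contribute $o(1)$ to $\E[b]$.
Since $a=(1-o(1))p^{k-1}$, the claim follows.
\end{proof}

For a constant template, the next result shows that no use of irregular objects asymptotically beats the substitute rule when $s\geq 1$.
Let $M(\B{c})$ be the set of categories that are not the social category of any object of $W$.
Note that $|M(\B{c})|\geq d$.

\begin{propi}\label{const}
Suppose that the template is constant.
\begin{itemize}
\item[(i)] In a cell of load $L$, $\Pr_\Omega[\Su_\eta\text{ and }|M|=r]\leq(2e^2L/p)^r$ for all $r\geq d$.
\item[(ii)] In the limit setting, if $s\geq 1$, then $\Pr[\Su_\eta]\leq(A(k,s)+o(1))\,p^{-d}$.
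\end{itemize}
\end{propi}
\begin{proof}
(i) Let $\pi$ be the template, and let $\B{c}\in\Su_\eta$ have $|M(\B{c})|=r$.
As the rule succeeds, we can fix a set $I=I(\B{c})$ of $r$ individuals with $\{a_i\mid i\in I\}=M(\B{c})$.
Choose distinct available objects $z_i$ for $i\in I$, and exchange $c_i(x_i)$ with $c_i(z_i)$ for all $i\in I$.
Let $\B{c}'$ be the result and let $y_i$ be the social category of $z_i$ at $\B{c}'$.
It depends only on $\B{c}$, $i$ and $z_i$.
We require that
\begin{equation}\label{order}
\pi(z_i)\neq y_h\quad\text{for all } h<i\text{ in }I.
\end{equation}
Choosing the $z_i$ in increasing order of $i$, we find at least $((1-\eta)p-4k)^r\geq(p/2)^r$ switchings.
Below, $a_i$ always refers to $\B{c}$, so that $a_i=c'_i(z_i)$.

Say that $z_i$ \emph{moves} if $y_i\neq\pi(z_i)$.
To recover a switching from $\B{c}'$, first specify the set $J\subseteq I$ of the indices of the objects that move.
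If $|J|=u$, there are at most $\binom ku$ choices.
Then undo their exchanges in decreasing order of $i$.
When we reach $i$, no object of $W$ has social category $\pi(z_i)$.
Indeed, $z_i$ was alone there at $\B{c}$, the objects with larger indices have been restored, and \eqref{order} excludes those with smaller indices.
At each stage, at most $r+u\leq 2r$ categories contain no object of $W$.
So there are at most $2r$ candidates for $z_i$.

After these steps, the objects of $W$ have the same social categories as at $\B{c}$.
We then know $M(\B{c})$, and also $a_i$ for $i\in J$.
For each of the other $r-u$ categories $t\in M(\B{c})$, it remains to specify the pair $(i,z_i)$ with $c'_i(z_i)=t$, for which there are at most $L$ choices.
Since $k\leq L$,
\[
b(\B{c}')\leq\sum_{u=0}^r\binom ku(2r)^uL^{r-u}\leq L^r\sum_{u\geq 0}\frac{(2r)^u}{u!}=(e^2L)^r.
\]

(ii) Now $L=O(1)$, so by (i) the profiles with $r>d$ contribute $O(p^{-d-1})$.
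Let $r=d$, which means that the objects of $W$ have distinct social categories at $\B{c}$.
Define $H(\B{c})=\{\pi(z)\mid z\text{ is regular at }\B{c}\}$.
We keep only the switchings such that, for all $i\in I$,
\begin{itemize}
\item[(a)] $\pi(z_i)\neq y_h$ for all $h\in I\setminus\{i\}$;
\item[(b)] $c_{i'}(z_i)\in H(\B{c})\setminus\{\pi(z_h)\mid h\in I\setminus\{i\}\}$ for all $i'\in N\setminus\{i\}$.
\end{itemize}
There are still $(1-o(1))p^d$ of them.
To see this, draw the $z_i$ independently and uniformly from $W$.
Only $o(p)$ objects are unavailable, and each $c_{i'}$ sends only $o(p)$ objects outside $H(\B{c})$.
Each of the boundedly many other requirements excludes at most one value of one drawn object, given the others.

Call $\B{c}'$ \emph{typical} if no individual repeats a category outside $H(\B{c}')$.
Whether $t\in H(\B{c}')$ depends on at most one opinion vector.
By \eqref{small}, the share of atypical profiles is thus $O(1/p)\cdot\E|P\setminus H|=o(1)$.
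As $b=O(1)$ everywhere, it is enough to prove that $b(\B{c}')\leq A(k,s)$ for a typical $\B{c}'$.

We first count the switchings that result in $\B{c}'$ and in which the objects that move form a given set $U$.
We have $H(\B{c}')=H(\B{c})\setminus\pi(U)$, and $H(\B{c})$ is disjoint from $M(\B{c})$.
For $z=z_i\in U$, the opinion $c'_i(z)=a_i$ therefore lies outside $H(\B{c}')\cup\{\pi(z)\}$.
By (b), every other opinion on $z$ lies inside this set.
So $U$ determines which individual is attached to each of its objects, and also the corresponding categories $a_i$.
It determines $M(\B{c})$ too, by returning each $z\in U$ to $\pi(z)$.
The remaining $d-|U|$ categories of $M(\B{c})$ can be assigned to distinct remaining individuals in $(k-|U|)!/s!$ ways.
These categories lie outside $H(\B{c}')$, so nobody repeats them, and the assignment determines the remaining $z_i$.
Hence $U$ accounts for at most $(k-|U|)!/s!$ switchings.

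Next we count the possible sets $U$.
Partition $W$ according to the social categories at $\B{c}'$, into blocks of sizes $n_1,n_2,\ldots$, and let $q=\sum_h(n_h-1)$.
Then $|M(\B{c}')|=d+q$.
By (a), $U$ is contained in the set $V=\{z\in W\mid\pi(z)\in M(\B{c}')\}$, which has at most $d+q$ elements.
The objects of $W\setminus U$ have distinct social categories at $\B{c}'$, as they did at $\B{c}$.
So $U$ contains a set $U_0$ of size $q$ that consists of all but one of the objects of each block.
There are at most $\prod_hn_h\leq 2^q$ choices for $U_0$, and $U\setminus U_0$ is a subset of $V\setminus U_0$, which has at most $d$ elements.
Since $|U|\leq d$,
\[
b(\B{c}')\leq\sum_{u=0}^{d-q}2^q\binom du\frac{(k-q-u)!}{s!}\leq A(k,s).
\]
The last inequality holds because, for $u\leq d-q$, the ratio $(k-u)!/(k-q-u)!$ is a product of $q$ factors, each at least $s+1\geq 2$.
\end{proof}

We can now prove the two theorems.
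By Proposition~\ref{lower}, only the upper bounds remain.

\begin{proof}[Proof of Theorem~\ref{sharp}]
For each large $p$, take an optimal rule.
By Proposition~\ref{lower}, it succeeds with probability at least $p^{-k}$ in some cell.
Proposition~\ref{template} gives a template with $o(p)$ irregular objects in expectation in that cell.

The same template works in all the cells.
In any cell, the opinions on an object are independent, and each takes every value with probability at least $1/m$.
So the opinion vector is within total variation distance $ks/m$ of the uniform distribution on $P^k$.
The expected number of irregular objects thus varies by at most $2ks$ between cells.
By Proposition~\ref{conc} with $\delta=m^{-1/4}$, there is an $\eta=o(1)$ such that
\[
\rho(m,p,k)\leq\Pr[\Su_\eta]+e^{-\gamma\sqrt m},
\]
and we are in the limit setting.
We treat separately the values of $p$ for which the template is constant and those for which it is dictatorial.

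If $s=0$, a constant template gives $\Pr[\Su_\eta]=O(p^{-k})$ by Proposition~\ref{const}(i), and a dictatorial one gives the claimed bound by Proposition~\ref{dict}(ii).

If $s\geq 1$, a constant template gives the claimed bound by Proposition~\ref{const}(ii).
For a dictatorial template and $s\geq 2$, Proposition~\ref{dict}(i) gives $O(p^{-(k-1)})=o(p^{-d})$.
For a dictatorial template and $s=1$, Proposition~\ref{dict}(ii) gives the leading constant $(2k-1)(k-1)!$.
This is the sum of the terms $u=0$ and $u=1$ of $A(k,1)$, so it is at most $A(k,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{uniform}]
Take $\varepsilon\leq\min\{1/100,\gamma/256\}$ small enough for Proposition~\ref{template} with $\eta=1/8$, and let $C=93+1/\varepsilon$.
If $k>\varepsilon p$ the bound exceeds one, so assume that $k\leq\varepsilon p$.

We first discard the cells of high load.
Fix a category $t$, and let $\kappa=|c^{-1}(t)|$ for a uniform $c\in\C$.
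If $\kappa=u+1\geq 2$, there are $(u+1)(p-1)$ ways to move an object from $t$ to another category.
The result is a classification in which the moved object lies in a repeated category.
Hence
\[
(u+1)(p-1)\Pr[\kappa=u+1]\leq 2s\Pr[\kappa=u].
\]
Since $s/(p-1)\leq k/p$, it follows that $\Pr[\kappa=1+u]\leq(k/p)^u$ for all $u\geq 0$.
An integer $u\geq 2k$ is an ordered sum of $k$ non-negative integers in at most $2^{u+k}\leq 3^u$ ways.
A union bound over the categories gives
\[
\Pr[L>3k]\leq p\sum_{u\geq 2k}(3k/p)^u\leq 6k(3k/p)^{2k-1}\leq(3k/p)^k.
\]

Now take any rule, and a cell with $L\leq 3k$ in which it succeeds with probability at least $e^{-\varepsilon p}$.
Proposition~\ref{template} gives a template for this cell.
By Proposition~\ref{conc} with $\delta=1/16$, more than $p/4$ objects are irregular with probability at most $e^{-\varepsilon p}$.
By Propositions~\ref{dict}(i) and~\ref{const}(i),
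\[
{\Pr}_\Omega[\Su_{1/4}]\leq\max\Bigl\{(10k/p)^{k-1},\ \sum_{r\geq d}(45k/p)^r\Bigr\}\leq 2(45k/p)^\ell,
\]
as $\ell=\min\{k-1,d\}$.
Averaging over all the cells,
\[
\rho(m,p,k)\leq(3k/p)^k+e^{-\varepsilon p}+2(45k/p)^\ell.
\]
Finally, $e^{-\varepsilon p}=(e^{-\varepsilon p/k})^k\leq(k/(\varepsilon p))^k$ and $1\leq\ell\leq k$.
So the right-hand side is at most $(Ck/p)^\ell$.
\end{proof}

\begin{rem}\label{rare}\em
The conclusion fails if Independence is dropped.
For $k\leq p$, whenever the experts name distinct categories, the objects of $W$ can fill the others.
So $k$-Expertise alone is satisfiable on a share at least $1-\binom k2/p$ of the profiles.

It also fails for the weaker axiom of Minimal Expertise \citep{fioravanti}.
Under this axiom, each of two individuals $i=1,2$ only decides whether or not $x_i$ goes to a given category $t_i$.
Fix a classification $c^*$ and categories $t_i\neq c^*(x_i)$.
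Follow $c^*$, except that $x_i$ goes to $t_i$ when $c_i(x_i)=t_i$.
This procedure is independent, and it leaves a category empty with probability at most $2/p$.
\end{rem}

\begin{rem}\label{unanimity}\em
For two experts and $m\leq p+1$, also requiring that unanimous opinions be respected costs nothing asymptotically.
The rule in which $x_2$ follows individual $2$ and all the other objects follow individual $1$ respects them.
It succeeds with probability $1/p$ if $m=p$.
If $m=p+1$, it succeeds when $c_1$ repeats $c_1(x_2)$ or $c_2(x_2)=c_1(x_2)$, which has probability $(3p-1)/(p^2+p)\sim 3/p$.
\end{rem}

\section{Final Remarks}\label{remarks}
We have measured how much of the domain must be given up to reconcile experts with Independence.
For a fixed number $k\geq 2$ of experts and a growing number of categories, the answer changes abruptly at $m=p+k$.
From that point on nothing is lost, and below it almost everything is.
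Table~\ref{summary} collects the values.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|c|c|c}
Objects & $k=2$ & Fixed $k$ and $s$ & All $2\leq k\leq p$\\
 & (Thm.~\ref{sharp}) & (Thm.~\ref{sharp}) & (Thm.~\ref{uniform})\\ \hline
$m=p$ & $\sim 1/p$ & $\sim(k-1)!/p^{k-1}$ & $(\Theta(k/p))^{k-1}$\\
$m=p+s$, $1\leq s<k$ & $\sim 3/p$ & $\sim A(k,s)/p^{k-s}$ & $(\Theta(k/p))^{k-s}$\\
$m\geq p+k$ & $1$ & $1$ & $1$
\end{tabular}
\caption{The compatibility $\rho(m,p,k)$. Limits are taken as $p\to\infty$, and the last row is the construction of \citet{fioravanti}.}
\label{summary}
\end{table}

Three questions remain open.
We do not know whether $\rho(p,p,k)$ is exactly $(k-1)!/p^{k-1}$.
Our upper bounds say nothing when $k\geq p/C$, and with enough experts their own choices will fill the categories.
Lastly, we have given all the profiles the same weight.
If opinions are noisy observations of a common classification, success may be far more likely, and it would be useful to know how much agreement is needed.

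\end{document}
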